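# AN INSTANCE-OPTIMAL ADAPTIVE MULTIGRID ALGORITHM FOR DISCRETE-TIME STOCHASTIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted stochastic control problems with continuous states and controls and Lipschitz data, and ask how much computation each individual problem requires. We show that the size of its smallest adequate discretization is, within constant factors, the minimum of an explicit barrier integral. We then give a deterministic adaptive multigrid algorithm whose total work, arithmetic included, is at most a constant multiple of this minimum. The constants are independent of the accuracy and of the discount factor, and no mixing condition is assumed. Under an additional nondegeneracy condition, which cannot be dropped, no algorithm for the optimal cost function is faster by more than a constant factor, even on a single problem.

## 1. INTRODUCTION AND SUMMARY

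This paper is concerned with the cost of solving a given continuous-state Markov Decision Problem (MDP), as opposed to the hardest problem of its class.

The state space is $S=[0,1]^n$ and the control space is $U=[0,1]^m$. We seek an approximation, within $\epsilon$, of the solution of Bellman's equation

$$J^*(x)=\min_{u\in U}\Big[g(x,u)+\alpha\int_S J^*(y)P(y|x,u)\,dy\Big],$$

where the cost $g$ and the transition density $P$ are Lipschitz continuous. Let $H=1/(1-\alpha)$ and $D=2n+m$. Chow and Tsitsiklis [6], [7] placed the worst-case complexity between

$$\Omega\big((H^2/\epsilon)^D\big)\quad\text{and}\quad O\big(H(H^2/\epsilon)^D\big), \tag{1.1}$$

and showed that it has order $(H/\epsilon)^D$ under a mixing condition. Their multigrid algorithm uses uniform grids chosen from a priori bounds. They suggested that information gathered during the computation might lead to better performance [7, Subsection 9.7]. Adaptive grids have since been widely used [10], [11], [14], [17]. To our knowledge, it has not been determined how small the best grid for a given problem is, or whether one can find that grid and solve the problem in time proportional to its size.

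We answer both questions. Write $z=(x,u)$ and $R=1+\max J^*-\min J^*$. Define the *slack* of a function $J$ by

$$s_J(z)=g(z)+\alpha\int_S J(y)P(y|z)\,dy-J(x),$$

and let

$$B=\inf_J\int_{S\times U}\Big(\frac{R}{s_J(z)}\Big)^{2n+m}dz. \tag{1.2}$$

The infimum is over functions with $J\ge J^*-\epsilon$ and $s_J>0$ that obey a Lipschitz bound given in Section 2. Our results are the following.

(a) One deterministic algorithm computes $J^*$ within $\epsilon$, and a policy whose cost is within $\epsilon$ of $J^*$, in $O(B)$ operations on every problem. It is not told $R$ or $B$.

(b) The least number of samples of the data that determines the costs of all $\epsilon$-optimal policies has order $B$, and the algorithm finds such a sample set. The lower bound needs only that the problem is not trivially myopic and that the Lipschitz bound on $P$ is not attained.

(c) Under one further condition, satisfied for instance when $P>0$, every correct deterministic algorithm for $J^*$ makes $\Omega(B)$ queries on that same problem. Without the condition, no algorithm can be optimal on every problem in this sense.

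There are no logarithmic losses, and the constants do not depend on $\alpha$ or $\epsilon$. Since $B=O((H^2/\epsilon)^D)$, a special case of (a) closes the gap in (1.1).

The idea behind (1.2) is that the grid spacing at $z$ should be proportional to the slack of a good subsolution. The choice of $J$ distributes the allowed error among states and controls, according to how often near-optimal policies use them.

**Outline of the paper**

Section 2 defines the problem and the model of computation. Section 3 identifies the size of the best discretization. Section 4 reduces the long-term behavior of an MDP to a fixed number of parameters. Section 5 develops the refinement rule, and Section 6 presents and analyzes the algorithm. Section 7 treats optimality and compares our results with earlier work. Section 8 concludes.

## 2. MARKOV DECISION PROBLEMS

### 2.1. Assumptions and Notation

Let $n,m\ge1$ and $Z=S\times U$. All distances are in the sup-norm. Fix $K\ge1$. A *problem* is a pair $M=(g,P)$ satisfying:

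**A.1:** $g:Z\to[0,K]$ is $K$-Lipschitz.

**A.2:** $P(y|z)$ is $K$-Lipschitz on $Z\times S$ and is a probability density in $y$.

These imply $P\le 2K$. We take $\alpha\in[1/2,1)$ and $\epsilon\in(0,1]$. The letters $c,C$ denote positive constants that depend only on $n,m,K$ and may change from line to line.

We write $\operatorname{sp}F=\sup F-\inf F$ and $P_zF=\int F(y)P(y|z)dy$. The side of a dyadic cube $Q$ is $|Q|$, and the cubes of a given side are taken to be disjoint. All functions on $Z$ that we minimize are continuous on each cube of a finite dyadic partition, so measurability causes no difficulty.

The function $z\mapsto g(z)+\alpha P_zF$ has Lipschitz constant at most $K(1+\operatorname{sp}F/2)$. Hence $J^*$ is $KR$-Lipschitz, and the *gap* $a=s_{J^*}$ satisfies $0\le a\le KR$. Also $R\le 2KH$.

A policy $\pi=(\mu_0,\mu_1,\dots)$ is a sequence of possibly randomized feedback laws. For a function $b$ on $Z$, let $G_\pi b(x)=\mathbb E\sum_k\alpha^kb(z_k)$, with $x_0=x$. The cost of $\pi$ is $J_\pi=G_\pi g$. We call $\pi$ *$\epsilon$-optimal* if it and all its tails $(\mu_k,\mu_{k+1},\dots)$ have cost at most $J^*+\epsilon$. Let $\mu^*$ be an optimal stationary policy.

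Two telescoping identities will be used. For every bounded $J$,

$$J_\pi-J=G_\pi s_J. \tag{2.1}$$

If primes refer to a second problem $M'$, and $J_k$ is the cost in $M$ of the $k$th tail of $\pi$, then

$$J'_\pi-J_\pi=\mathbb E'\sum_k\alpha^k\big[(g'-g)(z_k)+\alpha(P'_{z_k}-P_{z_k})J_{k+1}\big]. \tag{2.2}$$

Finally, $J^b$ denotes the optimal cost function when $g$ is replaced by $g-b$. It is the largest $J$ with $s_J\ge b$, and is therefore concave and nonincreasing in $b$.

### 2.2. Model of Computation

We use the real-number model of [7]. A query at $(z,y)$ returns $g(z)$ and $P(y|z)$. Queries, arithmetic operations, comparisons and memory accesses have unit cost. An algorithm is given $n,m,K,\alpha,\epsilon$. It is *correct* if it returns $J^*$ within $\epsilon$, in the sup-norm, for every problem.

**Definition 2.1:** A nonempty finite set $A\subset Z\times S$ *certifies* $M$ if every problem $M'$ giving the same answers on $A$ has an optimal cost function within $2\epsilon$ of $J^*$. It *resolves* $M$ if, in addition, $\|J'_\pi-J_\pi\|_\infty\le2\epsilon$ for every such $M'$ and every $\epsilon$-optimal policy $\pi$ of $M$. The least sizes of such sets are denoted by $N_{\rm cer}$ and $N_{\rm res}$.

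The queries of a correct deterministic algorithm certify $M$. Thus $N_{\rm cer}$ bounds its cost on $M$ from below, even if it was designed for $M$. The number $N_{\rm res}$ is the size of the smallest discretization, of any shape, that can be trusted to evaluate all near-optimal policies.

### 2.3. The Barrier Integral

We define $B=B(\epsilon)$ by (1.2), with $J$ restricted to be $3KR$-Lipschitz. A 1-Lipschitz function $h:Z\to(0,1]$ is an *admissible spacing* if $J^{Rh}\ge J^*-\epsilon$.

**Lemma 2.1:**

a) If $h$ is admissible, then $B\le\int h^{-D}$.

b) There is an admissible $h^*$ with $\int (h^*)^{-D}\le CB$ and $c\epsilon/H^2\le h^*\le(a+\epsilon)/R$.

c) $c(HR/\epsilon)^{2n}\le B\le(HR/\epsilon)^D$.

d) $B(\gamma\epsilon)\le\gamma^{-D}B(\epsilon)$ for $\gamma\in(0,1]$.

**Proof:** a) The function $J^{Rh}$ lies between $J^*-\epsilon$ and $J^*$. Its span is thus at most $R$, so it is $3KR$-Lipschitz. Its slack is at least $Rh$.

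b) Take a near-minimizer in (1.2), and let $J$ be its average with $J^*-\epsilon$. Then $\int(R/s_J)^D\le CB$. Since $J^*-\epsilon\le J\le J^*$, the slack is $5KR$-Lipschitz and $\epsilon/(2H)\le s_J\le a+\epsilon$. Set $h^*=s_J/(5KR)$.

c) The upper bound comes from $J=J^*-\epsilon$. For the lower bound, let $\phi(x)=h^*(x,\mu^*(x))$. By (2.1), $G_{\mu^*}(Rh^*)\le\epsilon$. With a uniform initial state, the normalized discounted state density $f$ satisfies $f\le2K$ and $\int f\phi\le\epsilon/(HR)$. Jensen's inequality gives $2K\int\phi^{-2n}\ge(HR/\epsilon)^{2n}$. The Lipschitz property of $h^*$ gives $\int_U h^*(x,u)^{-D}du\ge c\phi(x)^{-2n}$.

d) Replace $J$ by $(1-\gamma)J^*+\gamma J$. **q.e.d.**

We fix $h^*$ for the rest of the paper. It appears only in the analysis.

## 3. THE BEST POSSIBLE DISCRETIZATION

The lower bounds involve the following conditions, in which $\sigma\in(0,1)$. Constants that may also depend on $\sigma$ carry it as a subscript.

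**N.1:** $P$ is $(K-\sigma)$-Lipschitz, and $x\mapsto\min_ug(x,u)$ has span at least $\sigma$.

**N.2:** $P_zJ^*-\min J^*\ge\sigma R$ for all $z$.

If $\min_ug(x,u)$ is constant, the myopic policy is optimal whatever $P$ is. This is the case excluded by the second part of N.1. Condition N.2 is discussed in Section 7.

**Theorem 3.1:** Every problem satisfies $N_{\rm cer}\le N_{\rm res}\le CB$. Moreover, there is an $\epsilon_\sigma>0$ such that, for $\epsilon\le\epsilon_\sigma$:

a) under N.1, $N_{\rm res}\ge c_\sigma B$;

b) under N.1 and N.2, $N_{\rm cer}\ge c_\sigma B$.

**Proof:** We use three lemmas.

**Lemma 3.1:** Let $h>0$, not necessarily Lipschitz, satisfy $J^{Rh}\ge J^*-\epsilon$. If every $(z,y)$ is within $h(z)/(16K)$ of $A$, then $A$ resolves $M$.

**Proof:** If $M'$ agrees with $M$ on $A$, their data differ by at most $h(z)/8$. The slacks in $M$ and $M'$ of a function of span at most $R$ therefore differ by at most $Rh/4$. By (2.1), every policy satisfies

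$$J'_\pi\ge J^{Rh}+\tfrac34G'_\pi(Rh)\ge J^*-\epsilon.$$

If $\pi$ is $\epsilon$-optimal, its tail costs have span at most $R$, and (2.2) gives

$$|J'_\pi-J_\pi|\le\tfrac14G'_\pi(Rh)\le\tfrac13\big(|J'_\pi-J_\pi|+2\epsilon\big).$$

Thus $|J'_\pi-J_\pi|\le\epsilon$. Taking $\pi=\mu^*$ also bounds the optimal cost of $M'$ from above. **q.e.d.**

Apply the lemma to the centers of the maximal dyadic cubes of $Z\times S$ whose side is at most $h^*/(16K)$ throughout the cube. Since $h^*$ is Lipschitz, there are at most $C\int(h^*)^{-D}$ of them. This proves the upper bound.

The next lemma assigns a spacing to an arbitrary sample set.

**Lemma 3.2:** Given $A$ and $\beta\in(0,1)$, there is a 1-Lipschitz $h:Z\to(0,1]$ with $\int h^{-D}\le C\,\#A/\beta$ such that, for every $z$, the set $\{y:\operatorname{dist}((z,y),A)<h(z)/4\}$ has volume at most $\beta$.

**Proof:** Call a dyadic cube $Q\subset Z$ *heavy* if $Q\times S$ contains at least $6^{-(n+m)}\beta|Q|^{-n}$ points of $A$. The minimal heavy cubes are disjoint, and every heavy cube contains one. Summing geometric series over their ancestors gives $\sum_{\rm heavy}|Q|^{-n}\le C\,\#A/\beta$. Let

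$$h(z)=\min\Big\{1,\ \min_{Q\text{ heavy}}\big(|Q|+\operatorname{dist}(z,Q)\big)\Big\}.$$

The integral bound follows from $\int(|Q|+\operatorname{dist}(z,Q))^{-D}dz\le C|Q|^{-n}$.

Given $z$, choose a power of two $\ell\in[h(z)/4,h(z)/2)$. The open ball of radius $\ell$ about $z$ meets at most $3^{n+m}$ dyadic cubes of side $\ell$, and none of these is heavy. Each point of $A$ above them excludes a set of $y$ of volume at most $(2\ell)^n$. The total is at most $\beta$. **q.e.d.**

**Lemma 3.3:** Assume N.1, and let $h$ be given by Lemma 3.2 with a sufficiently small $\beta=\beta_\sigma$. There are problems $M^\pm=(g,P+\eta\Delta^\pm)$, with $\eta=c\sigma$, that agree with $M$ on $A$ and satisfy

$$\int|\Delta^\pm(y|z)|\,dy\le2h(z),\qquad \Delta^+_zJ^*-\Delta^-_zJ^*\ge c_\sigma Rh(z).$$

Under N.2 we also have $-\Delta^-_zJ^*\ge c_\sigma Rh(z)$.

**Proof:** Bellman's equation gives $\operatorname{sp}(\min_ug)\le2\operatorname{sp}J^*$. So $f=J^*/R$ is $K$-Lipschitz with span in $[\sigma/3,1]$. Let $w(z,y)=\min\{h(z),\operatorname{dist}((z,y),A)\}$. We move probability from $y$ to $y'$ at the rate

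$$F^\pm(z,y,y')=\frac{w(z,y)w(z,y')}{h(z)}\,P(y|z)\,\big(\pm(f(y')-f(y))\big)_+ .$$

That is, we set $\Delta^\pm(y|z)=\int[F^\pm(z,y',y)-F^\pm(z,y,y')]\,dy'$.

The function $ww'/h$ has partial derivatives bounded by 1 on the cone $0\le w,w'\le h$, so $\Delta^\pm$ is $C$-Lipschitz. It vanishes on $A$, integrates to zero, is at least $-P$, and has $L_1$-norm at most $2h$. Hence $M^\pm$ satisfies A.2 for $\eta=c\sigma$.

Let $y$ have density $P(\cdot|z)$, and let $y'$ be uniform and independent of $y$. Then

$$\pm\Delta_z^\pm f=\mathbb E\Big[\frac{w(z,y)w(z,y')}{h(z)}\big(\pm(f(y')-f(y))\big)_+^2\Big].$$

The first factor is at least $h/16$ outside an event of probability $(2K+1)\beta$. The second is at most 1. The bounds on the span and Lipschitz constant of $f$ give $\mathbb E(f(y')-f(y))^2\ge\operatorname{Var}f(y')\ge c_\sigma$.

Under N.2, $\mathbb Ef(y)\ge\min f+\sigma$, while $f(y')\le\min f+\sigma/2$ with probability at least $c_\sigma$. So $\mathbb E(f(y)-f(y'))_+^2\ge c_\sigma$. Both claims follow when $\beta$ is small. **q.e.d.**

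We return to the theorem. By Lemmas 2.1(a) and 3.2, it suffices to show that $c_\sigma h$ is admissible.

For (b), let $A$ certify $M$, and let $J'$ be the optimal cost function of $M^-$. Then $\|J'-J^*\|_\infty\le2\epsilon$, and the slack of $J'$ in $M$ satisfies

$$s_{J'}\ge-\alpha\eta\Delta_z^-J'\ge\alpha\eta(c_\sigma R-4\epsilon)h.$$

For small $\epsilon$, the function $(J'+J^*)/2$ shows that $c_\sigma h$ is admissible.

For (a), let $A$ resolve $M$. Choose $\gamma>0$ so that, with $b=\gamma Rh$, the nonnegative function $\psi=J^*-J^b$ has maximum $\epsilon/2$. We must show that $\gamma\ge c_\sigma$. Let $\mu$ be optimal for the cost $g-b$. At $z=(x,\mu(x))$,

$$b(z)-a(z)=\psi(x)-\alpha P_z\psi. \tag{3.1}$$

For $\tau\in[0,\infty)$, let $\pi_\tau$ use $\mu$ before time $\lfloor\tau\rfloor$, use $\mu$ with probability $\tau-\lfloor\tau\rfloor$ at that time, and use $\mu^*$ otherwise. Let $\pi_\infty=\mu$. The excess cost $G_{\pi_\tau}a$ is nondecreasing in $\tau$ and continuous in the sup-norm. Take the largest $\tau\in[0,\infty]$ for which it is at most $\epsilon$, and put $\pi=\pi_\tau$. The tails of $\pi$ belong to the same family, with parameters at most $\tau$, so they are all $\epsilon$-optimal.

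If $\tau=\infty$, then (3.1) gives $G_\pi b\ge\psi$. Otherwise $\sup G_\pi a=\epsilon$, and summing (3.1) up to the switching time gives $G_\pi b\ge G_\pi a-\epsilon/2$. In either case $\sup G_\pi b\ge\epsilon/2$.

Since $A$ resolves $M$, the tail costs of $\pi$ in $M^\pm$ are within $3\epsilon$ of $J^*$. Apply (2.2) with $M^\pm$ as the unprimed problem and $M$ as the primed one, and subtract. This yields

$$4\epsilon\ge J^+_\pi-J^-_\pi\ge\alpha\eta(c_\sigma R-12\epsilon)\,G_\pi h.$$

For small $\epsilon$ we obtain $G_\pi(Rh)\le C_\sigma\epsilon$, and so $\gamma\ge c_\sigma$. **Q.E.D.**

## 4. REDUCTION TO A FIXED NUMBER OF PARAMETERS

Sections 4–6 use only A.1–A.2.

### 4.1. Splitting the Dynamics

Let $\delta$ be the largest power of two with $K\delta\le1/4$. On each dyadic cube of side $\delta$ in $Z\times S$, let $p$ be the positive part of $P(\text{center})-K\delta/2$. This step function is obtained with $C$ queries. The remainder $r=P-p$ satisfies $0\le r\le1/4$, and its mass $r_z1=1-\int p(y|z)dy$ is known exactly.

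There are $d=\delta^{-n}$ dyadic cubes of side $\delta$ in $S$. Let $\langle F\rangle\in\mathbb R^d$ list the averages of $F$ over them, and let $p_z\in\mathbb R^d$ list their masses under $p(\cdot|z)$. Then

$$P_zF=p_z\cdot\langle F\rangle+r_zF.$$

We treat the averages as free parameters $\lambda$. A further parameter $t$ stands for the unknown $1/R$. Let

$$\Xi=\{\xi=(t,\lambda):\ 0\le t\le1,\ \operatorname{sp}\lambda\le1,\ \|\lambda\|_\infty\le KH\},$$

and let $W_{\xi,b}$ be the unique bounded solution of

$$W(x)=\inf_u\big[tg(z)-b(z)+\alpha(p_z\cdot\lambda+r_zW)\big]. \tag{4.1}$$

The right-hand side is a contraction with factor $1/4$, whatever $\alpha$ is. The solution is concave and positively homogeneous in $(\xi,b)$, and nonincreasing in $b$. Define

$$\mathcal C(b)=\{\xi\in\Xi:\lambda\le\langle W_{\xi,b}\rangle\}.$$

The condition $\xi\in\mathcal C(b)$ is jointly convex in $(\xi,b)$. Let $\bar\lambda$ be the mean of the entries of $\lambda$, and put $v(\xi)=\bar\lambda/t$ and $v^*=\int J^*$.

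**Lemma 4.1:** Let $b\ge0$.

a) If $\xi\in\mathcal C(b)$ and $t>0$, then $J=W_{\xi,b}/t$ satisfies $s_J\ge b/t$, $J\le J^*$ and $\lambda/t\le\langle J\rangle$. Moreover,

$$R\le C\big(1/t+v^*-v(\xi)\big). \tag{4.2}$$

b) The point $\xi^\circ=(1,\langle J^{Rh^*}\rangle)/R$ belongs to $\mathcal C(h^*)$, and $v(\xi^\circ)\ge v^*-\epsilon$.

c) If $\xi\in\mathcal C(b+(K+2)\rho)$ for a number $\rho>0$, then $\mathcal C(b)$ contains every point of $\Xi$ within $\rho$ of $\xi$.

**Proof:** a) The first claims follow on substituting $\lambda\le\langle W\rangle$ in (4.1). They imply $\operatorname{sp}\langle J^*\rangle\le1/t+d(v^*-v(\xi))$. Bellman's equation and the splitting give $\operatorname{sp}J^*\le K+\operatorname{sp}\langle J^*\rangle+\frac12\operatorname{sp}J^*$. Together these prove (4.2).

b) The function $J^{Rh^*}/R$ solves (4.1) for $(\xi^\circ,h^*)$, and its span is at most 1.

c) Moving $\xi$ by $\rho$ changes $tg+\alpha p_z\cdot\lambda$ by at most $(K+1)\rho$. Lowering $b$ by a further $\rho$ raises $W$ by at least $\rho$. **q.e.d.**

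### 4.2. Discretization on a Nonuniform Grid

Fix a small constant $\theta\le\delta$, to be chosen in Lemma 4.2. A *grid* is a finite partition of $Z$ into dyadic cubes, called cells, together with a spacing $h\le1$. The spacing is constant on each cell $Q$ and satisfies

$$\theta h/2<|Q|\le\theta h. \tag{4.3}$$

Put $I(h)=\int h^{-D}$.

For a cell $Q$ with center $z_Q$, we query $(z_Q,y)$ at the centers $y$ of all dyadic cubes of side $|Q|$ in $S$. This gives a step-function approximation of $r(\cdot|z_Q)$, which we rescale to have the correct mass. (If it vanishes, we use a constant.) Its $L_1$-distance from $r(\cdot|z)$ is at most $2K|Q|$ for all $z\in Q$.

We then *compress* it, by averaging over the dyadic cubes of side $\ell_Q$, where $\ell_Q$ is the largest power of two with $\ell_Q^2\le\theta|Q|$. Call the result $\hat r_Q$. The work for one cell is $O(|Q|^{-n})$, and $\sum_Q|Q|^{-n}\le CI(h)$. The compressed data have size

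$$\Sigma=\sum_Q\ell_Q^{-n}\le C(\max h)^{n/2}I(h). \tag{4.4}$$

The saving in (4.4) will pay for all the iterations of the algorithm.

Call a function *$\omega$-regular* if its oscillation on every dyadic cube $Q'$ is at most $\omega|Q'|$. Let $\Pi$ be the averaging operator just used. If $F$ is $\omega$-regular, then

$$|r_z(F-\Pi F)|=\Big|\int(r-\Pi r)(F-\Pi F)\Big|\le K\omega\ell_Q^2.$$

Hence

$$|\hat r_QF-r_zF|\le K(2\operatorname{sp}F+\theta\omega)|Q|,\qquad z\in Q. \tag{4.5}$$

Let $b$ be constant on cells. Starting from the constant function $W_0=\lambda_1$, define

$$q_k(z)=tg(z_Q)-b(z)-h(z)/8+\alpha(p_z\cdot\lambda+\hat r_QW_k),\qquad z\in Q,$$

$$W_{k+1}(x)=\min_uq_k(x,u).$$

Let $\hat W_{\xi,b}=W_{k+1}$, where $k$ is a sufficiently large constant multiple of $\log(2/\min h)$. This function is concave in $(\xi,b)$, nondecreasing in $\lambda$, and nonincreasing in $b$. Define $\hat{\mathcal C}(b)$ like $\mathcal C(b)$, with $\hat W$ in place of $W$.

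**Lemma 4.2:** Let $\theta$ be sufficiently small. Let $\xi\in\Xi$, and let $b$ be constant on cells and $(2/\theta)$-regular, with $0\le b\le1$. Then $\|\hat W_{\xi,b}-\lambda_1\|_\infty\le C$, and there is a function $b'$ with $b\le b'\le b+h/4$ such that the last $q_k$ equals

$$tg(z)-b'(z)+\alpha(p_z\cdot\lambda+r_z\hat W_{\xi,b}).$$

In particular, $\hat W_{\xi,b}=W_{\xi,b'}$, and

$$\mathcal C(b+h/4)\subset\hat{\mathcal C}(b)\subset\mathcal C(b). \tag{4.6}$$

**Proof:** In this proof, constants do not depend on $\theta$. The masses of $p_z$ and $\hat r_Q$ sum to 1, and $(1-\alpha)|\lambda_1|\le K$. Thus $\|W_1-W_0\|_\infty\le C$, and $\|W_{k+1}-W_k\|_\infty\le C4^{-k}$ by contraction.

We show by induction that $W_k$ is $(3/\theta)$-regular. If it is, then (4.5) gives

$$q_k=\big[tg+\alpha(p_z\cdot\lambda+r_zW_k)\big]-b-h/8+e_k,\qquad |e_k|\le C|Q|\text{ on }Q.$$

The bracket has bounded span and is $C$-Lipschitz on cubes of side $\delta$, so it is $C$-regular. A dyadic cube $Q'$ either lies in a cell, where $q_k$ is constant, or is a union of cells. In the second case $h\le2|Q'|/\theta$ on $Q'$. The oscillation of $q_k$ is then at most $(C+2/\theta+1/(4\theta))|Q'|$, which is at most $3|Q'|/\theta$ for small $\theta$. Minimization over $u$ preserves regularity, which completes the induction.

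At the last step, take $b'=b+h/8-e_k+\alpha r_z(W_{k+1}-W_k)$. By the choice of $\theta$ and $k$, each of the last two terms has magnitude at most $h/16$. **q.e.d.**

By (4.3), the lemma applies to every $b$ that is constant on cells and satisfies $0\le b\le h$.

We record how $\langle\hat W_{\xi,b}\rangle$ is evaluated. The projections on $S$ of the cells and their ancestors form a dyadic tree with $O(\Sigma)$ nodes. A downward pass of minima through this tree gives $W_{k+1}$ at the leaves. An upward pass gives its averages. The average over any other dyadic cube is a leaf value. The computation is therefore a circuit, each gate of which is a minimum of affine expressions in $\xi$, $b$ and earlier gates. The coefficients of $b$ are nonpositive, and those of the gates are nonnegative. The circuit has depth $O(\log^2(2/\min h))$. It can be built and evaluated, along with supergradients in $\xi$, in $O(\Sigma\log(2/\min h))$ operations.

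## 5. GRID REFINEMENT

Given $\xi$, we shall need a finer spacing $h^+$ with $\xi\in\hat{\mathcal C}(h^+)$. Refining every cell would be wasteful. We want a fixed fraction of the added work to fall on cells that the unknown $h^*$ also refines.

### 5.1. A Marking Rule

A *gap circuit* has a nonnegative input vector $b$, indexed by the cells, and nodes $i$ on levels $k_i\in\{1,\dots,\Lambda\}$. Each node has finitely many options $e$, and its value is

$$\varphi_i(b)=\max_e\big[f_e(b,\varphi(b))-a_e\big].$$

Here $f_e$ is a linear form with nonnegative coefficients in the inputs and in nodes of lower level. The numbers $a_e$ are nonnegative, and at least one of them vanishes at each node. The size of the circuit is its total number of terms.

Let $\Psi(b)$ be the value of a designated output node. It is convex and nondecreasing, and $\Psi(0)=0$. Products of vectors are taken entrywise.

**Lemma 5.1:** Consider a gap circuit of size $\Sigma'$ and an input with $0<\Psi(4b)\le\Gamma\Psi(b)$. Let $\nu$ be a probability vector on the cells, and let $\gamma\in(0,1)$. One can compute a vector $\chi$, with entries in $[0,1]$, such that:

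a) $\Psi((1-\chi)b)\le\Psi(b)/2$;

b) every set $V$ of cells with $\Psi(4b1_V)\le\Psi(b)/4$ satisfies

$$\sum_{Q\in V}\nu_Q\chi_Q\le\frac12\sum_Q\nu_Q\chi_Q+\gamma.$$

The work is $\Sigma'\Gamma^2$ times a polynomial in $\Lambda$, $1/\gamma$ and $\log(\Sigma'\Gamma)$.

**Proof:** Let $\bar\varphi=\varphi(4b)$ and $\eta=1/(4\Lambda\Gamma)$. Consider the box of pairs $(w,\phi)$ with $0\le w\le1$, $0\le\phi\le\bar\varphi$ and $\phi_{\rm out}\le\Psi(b)/4$. For an option $e$ of node $i$, let

$$Y_e=\frac{f_e(4bw,\phi)-a_e-\phi_i}{\bar\varphi_i+a_e}.$$

Since $f_e(4b,\bar\varphi)\le\bar\varphi_i+a_e$, we have $|Y_e|\le1$ on the box. If the denominator vanishes, so does the numerator, and we set $Y_e=0$. Let $(w,\phi)$ minimize, within $\gamma^2$, the convex function

$$\Phi=\sum_Q\nu_Q(1-2w_Q)_+^2+\frac2\eta\max\{0,\max_eY_e\}$$

over the box. Put $\chi=(1-2w)_+$.

a) Since $\Phi(0,0)=1$, all the $Y_e$ are at most $\eta$. We claim that

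$$\varphi_i(2bw)\le\phi_i/2+\eta k_i\bar\varphi_i.$$

If this holds on lower levels, then each option of node $i$ satisfies

$$f_e(2bw,\varphi(2bw))\le\tfrac12f_e(4bw,\phi)+\eta(k_i-1)f_e(4b,\bar\varphi)\le\tfrac12(\phi_i+a_e)+\eta k_i(\bar\varphi_i+a_e).$$

The claim follows because $\eta k_i\le1/2$. At the output it gives $\Psi(2bw)\le(\frac18+\frac14)\Psi(b)$. Finally, $1-\chi\le2w$.

b) The point $(1_V,\varphi(4b1_V))$ lies in the box and has all $Y_e\le0$. Move a fraction $s=\gamma/2$ of the way from $(w,\phi)$ to this point. The second term of $\Phi$ does not increase. The first increases by at most $-4s\sum\nu\chi(1_V-w)+4s^2$. Near-optimality therefore gives $\sum\nu\chi(1_V-w)\le\gamma$. Since $\chi w\le\chi/2$, this proves (b).

To minimize $\Phi$, replace the maximum by $\tau^{-1}\log(1+\sum_e\exp(\tau Y_e))$. A value $\tau=O(\log(1+\Sigma')/(\eta\gamma^2))$ changes $\Phi$ by at most $\gamma^2/2$. Along every chord of the box, parametrized by $[0,1]$, the new function has second derivative $O(\tau/\eta)$.

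The Frank–Wolfe method then has error $O(\tau/(\eta k))$ after $k$ steps, even if its linear subproblems are solved only to that order of accuracy [13, Theorem 1]. So $O(\tau/(\eta\gamma^2))$ steps suffice. Each linear subproblem is solved coordinate by coordinate. The exponentials, after subtraction of the largest exponent, are needed only to inverse polynomial accuracy. Each step thus costs $\Sigma'$ times a polylogarithmic factor. **q.e.d.**

### 5.2. The Refinement Procedure

Let $E=H/\epsilon$. From now on we assume that $\epsilon$ is below a sufficiently small constant, so that $E$ is large. Let $\bar h^*$ equal $\sup_Qh^*$ on each cell $Q$.

**Lemma 5.2:** Fix a constant $\kappa\in(0,1)$, and suppose that $\xi\in\hat{\mathcal C}(\kappa\bar h^*/2)$. With $O(\log E)$ applications of Lemma 5.1, each having $\Gamma^2\le E^{1/(4D)}$, one can compute a function $h^+$, constant on cells, such that $E^{-C}h\le h^+\le h$, $\xi\in\hat{\mathcal C}(h^+)$, and

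$$I(h^+)-I(h)\le C\big[I_*(h^+)-I_*(h)\big]+C\gamma(\log E)\,I(h^+). \tag{5.1}$$

Here $I_*(h)=\int\max\{h,c_*h^*\}^{-D}$, and $c_*>0$ depends only on $\kappa$ and $D$.

**Proof:** Let $\beta_j=\langle\hat W_{\xi,0}\rangle_j-\lambda_j$. For $b\ge0$ we have

$$\min b\le\hat W_{\xi,0}-\hat W_{\xi,b}\le2\max b.$$

The hypothesis and Lemma 2.1(b) therefore give $\beta_j\ge cE^{-2}$. Define

$$\Psi(b)=\max_j\ \langle\hat W_{\xi,0}-\hat W_{\xi,b}\rangle_j/\beta_j.$$

Then $\Psi(b)\le CE^2\max b$, and $\xi\in\hat{\mathcal C}(b)$ if and only if $\Psi(b)\le1$.

The function $\Psi$ is computed by a gap circuit. Indeed, in the circuit of Subsection 4.2, let $\varphi_i(b)$ be the value of gate $i$ at input $0$ minus its value at input $b$. Let $a_e$ be the amount by which expression $e$ exceeds the minimum at input $0$.

Put $k_0=24D$ and start with $b=h$. As long as $\Psi(b)>1$, perform the following pass. Since $\Psi(4^{k_0}b)\le E^3$, some $k\in\{0,\dots,k_0-1\}$ satisfies

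$$\Psi(4^{k+1}b)\le E^{3/k_0}\Psi(4^kb).$$

Apply Lemma 5.1 to the input $4^kb$, with $\nu_Q=\int_Qb^{-D}/I(b)$. Replace $b$ by $b'=(1-\chi/2)b$.

By convexity, $\Psi(4^kb')\le\frac34\Psi(4^kb)$. So each pass multiplies $\prod_{k<k_0}\Psi(4^kb)$ by at most $3/4$. Before each pass this product lies between $1$ and $E^{3k_0}$. Hence there are $O(\log E)$ passes, each of which at most halves $b$. Let $h^+$ be the final $b$.

To account for one pass, let $V$ be the set of cells on which $4^{k_0+1}b\le\kappa\bar h^*/2$. These are the cells that did not need refinement. By convexity,

$$\Psi(4^{k+1}b1_V)\le\tfrac14\Psi(\kappa\bar h^*/2)\le\tfrac14\le\tfrac14\Psi(4^kb).$$

Lemma 5.1(b) now gives $\sum\nu\chi\le2\sum_{Q\notin V}\nu_Q\chi_Q+2\gamma$.

The increase of $\int_Qb^{-D}$ lies between $\frac12I(b)\nu_Q\chi_Q$ and $2^DI(b)\nu_Q\chi_Q$. Outside $V$ we have $b\ge b'\ge c_*h^*$, with $c_*=\kappa4^{-k_0-2}$, so there the increase is also counted by $I_*$. Therefore

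$$I(b')-I(b)\le2^{D+2}\big[I_*(b')-I_*(b)\big]+2^{D+1}\gamma I(b).$$

Summing over the passes proves (5.1). **q.e.d.**

## 6. THE ADAPTIVE MULTIGRID ALGORITHM AND ITS COMPLEXITY

### 6.1. The Main Loop

We use two consequences of the ellipsoid method [9, Section 4.2 and Theorem 4.6.1]. Let a convex body of fixed dimension have a separation oracle, lie in a known ball of radius $1/\rho$, and contain a ball of radius $\rho$. In time polynomial in $\log(1/\rho)$, one can maximize a linear function over it within $\rho$. In the same time, one can find an ellipsoid containing it whose concentric copy, shrunk by a factor depending only on the dimension, lies inside it.

For a body $\mathcal K\subset\mathbb R^{d+1}$, the center $\xi^+$ of this ellipsoid has the following property, with $\kappa>0$ depending only on $d$:

$$\text{for each }\zeta\in\mathcal K\text{ there is a }\zeta'\in\mathcal K\text{ with }\xi^+=\kappa\zeta+(1-\kappa)\zeta'. \tag{6.1}$$

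The algorithm maintains a grid with spacing $h$, and a point $\xi\in\mathcal C(h)$ with $t>0$. Initially, $h$ is a constant within a factor of two of $E^{-1/D}$, and $\xi=(1,-H,\dots,-H)$. The invariant holds because the constant $-H$ is a subsolution of (4.1). A *stage* consists of three steps.

1. Let $L=v(\xi)-2\epsilon$. Compute a point $\xi^+$ satisfying (6.1) for $\mathcal K=\hat{\mathcal C}(0)\cap\{\bar\lambda\ge Lt\}$.
2. If $v(\xi^+)<v(\xi)+2\epsilon$, stop, keeping $\xi$ and the current grid.
3. Otherwise apply Lemma 5.2 to $\xi^+$, with $\gamma=c/\log^2E$. Replace $(\xi,h)$ by $(\xi^+,h^+)$. Subdivide cells to restore (4.3), and sample the new cells.

**Lemma 6.1:** The stages are well defined, and there are $O(\log E)$ of them. At termination,

$$v(\xi)\ge v^*-C\epsilon,\qquad c/R\le t\le C/R. \tag{6.2}$$

**Proof:** Let $\mathcal L(v)=\mathcal C(0)\cap\{\bar\lambda\ge vt\}$. The midpoint of $\xi$ and any point of $\mathcal C(0)$ lies in $\mathcal C(h/2)$. Hence (4.6) gives

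$$\tfrac12\big(\xi+\mathcal L(L)\big)\subset\mathcal K\subset\mathcal L(L). \tag{6.3}$$

By homogeneity, $\xi^\circ/2\in\mathcal C(h^*/2)$. At this point, $\bar\lambda-(v^*-2\epsilon)t\ge\epsilon/(2R)$. Lemma 4.1(c) shows that $\mathcal L(v^*-2\epsilon)$ contains a ball of radius $c\epsilon/H^2$ around it. Since $L\le v^*-2\epsilon$, the body $\mathcal K$ contains a ball of half that radius. The circuit for $\hat W$ provides a separation oracle, so Step 1 can be carried out.

Let $\zeta=(\xi+\xi^\circ)/2$. It belongs to $\mathcal K$ and to $\mathcal C((h+h^*)/2)$. The function $\bar h^*$ is 1-regular and is at most $h^*+h/2$, so (4.6) gives $\zeta\in\hat{\mathcal C}(\bar h^*/2)$. By (6.1) and concavity,

$$\xi^+\in\hat{\mathcal C}(\kappa\bar h^*/2),\qquad t^+\ge\kappa/(2R).$$

Thus Lemma 5.2 applies. It gives $\xi^+\in\hat{\mathcal C}(h^+)\subset\mathcal C(h^+)$, which restores the invariant.

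Let $v_0<v_1<\cdots$ be the successive values of $v(\xi)$. By (6.1), any half-space whose boundary passes through $\xi^+$ contains a fixed fraction of the volume of $\mathcal K$: it contains a reflected and scaled copy of the other part. Together with (6.3), this gives

$$\operatorname{vol}\mathcal L(v_{i+1})\le(1-c)\operatorname{vol}\mathcal L(v_i-2\epsilon)\le(1-c)\operatorname{vol}\mathcal L(v_{i-1}).$$

All these volumes are at most $E^C$. Unless stage $i$ is the last, we have $v_i\le v^*-2\epsilon$, and so $\operatorname{vol}\mathcal L(v_i)\ge E^{-C}$. This bounds the number of stages.

At the last stage, the linear function $\bar\lambda-Lt$ is nonnegative on $\mathcal K$. It is less than $4\epsilon t^+$ at $\xi^+$, and at least $(v^*-\epsilon-L)/(2R)$ at $\zeta$. By (6.1), and then by (4.2) applied to $\xi^+$,

$$v^*-L\le\epsilon+C\epsilon Rt^+\le C\epsilon(1+v^*-L).$$

Since $\epsilon$ is small, $v^*-L\le C\epsilon$. Then (4.2) gives $t\le C/R$. The bound $t\ge\kappa/(2R)$ holds throughout. **q.e.d.**

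**Lemma 6.2:** The main loop uses $O(B)$ operations.

**Proof:** Initially $I(h)\le CE\le CB$, by Lemma 2.1(c). At all times $I_*(h)\le CB$, by Lemma 2.1(b). Sum (5.1) over the stages. For the final spacing this gives

$$I(h)\le CB+C\gamma(\log^2E)\,I(h).$$

With a small enough constant in $\gamma$, we obtain $I(h)\le CB$.

Every cell ever sampled is a final cell or an ancestor of one. So sampling and compression cost $O(I(h))=O(B)$ in total.

By (4.4) and the initial choice of $h$, we always have $\Sigma\le CE^{-1/(2D)}B$. Also $\log(1/\min h)=O(\log^2E)$. All remaining work, in Step 1 and in Lemma 5.1, is therefore at most

$$C\,E^{-1/(2D)}B\cdot E^{1/(4D)}\log^CE=O(B).$$

**q.e.d.**

### 6.2. The Final Sweep

Let $J=\hat W_{\xi,0}/t$. Lemmas 4.1, 4.2 and 6.1 give

$$J\le J^*,\qquad \int(J^*-J)\le C\epsilon,\qquad \operatorname{sp}J\le C/t.$$

Let $q(z)=g(z)+\alpha P_zJ$ and $TJ(x)=\min_uq(x,u)$. Since $P\le2K$,

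$$\|TJ-J^*\|_\infty\le C\epsilon,\qquad |q(z)-TJ(x)-a(z)|\le C\epsilon. \tag{6.4}$$

It remains to evaluate $TJ$, which we do by branch and bound. Let $R'=C/t$, with a sufficiently large constant. This is a known number of order $R$. Tabulate the integrals of $J$ over all dyadic cubes of side at least $\epsilon/(2R')$, at cost $O(B)$. For a cube $Q\subset Z$ of such a side $\ell$, we can then compute, with $O(\ell^{-n})$ queries and operations, a number within $R'\ell$ of $q$ throughout $Q$. To do so, we integrate $J-\lambda_1/t$ against a step-function approximation of $P(\cdot|z_Q)$.

Start with $Z$ as the only live cube. At side $\ell$, evaluate all live cubes. Among those with the same projection on $S$, discard the ones whose value exceeds the smallest by more than $3R'\ell$. Stop if $R'\ell\le\epsilon$; otherwise subdivide the survivors.

A cube containing a minimizer of $q(x,\cdot)$ is never discarded. The final values therefore give $TJ$ within $\epsilon$. They also give a feedback law $\mu_0$ with $q(x,\mu_0(x))\le TJ(x)+2\epsilon$.

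On a surviving cube, $q-TJ\le5R'\ell$. If the cube is subdivided, then $\epsilon<R'\ell$, and (6.4) with Lemma 2.1(b) gives $h^*\le C\ell$ on it. Summing over dyadic $\ell$, the work is at most

$$C\sum_\ell\ell^{-D}\operatorname{vol}\{h^*\le C\ell\}\le C\int(h^*)^{-D}\le CB.$$

### 6.3. Computing a Policy and a Resolving Set

Let $\underline J=W_{\xi,h}/t$. By Lemmas 4.1 and 6.1, $s_{\underline J}\ge h/t$ and $\int(J^*-\underline J)\le C\epsilon$.

For the policy, put $t'=t/2$ and $\mathcal F=\{\lambda':(t',\lambda')\in\hat{\mathcal C}(0)\}$. Since $\xi/2\in\mathcal C(h/2)$, this set contains a ball of radius $c\min h$ about $\lambda/2$. Use the ellipsoid method to find $\lambda'\in\mathcal F$ maximizing $\sum_j\lambda'_j$ within $\rho=t'\epsilon/H$. As in Lemma 6.2, this costs $O(B)$.

Let $W=\hat W_{(t',\lambda'),0}$. Both $\langle W\rangle$ and $\lambda/2$ lie below $t'\langle J^*\rangle$, and their means are within $C\epsilon$ of its mean. They are thus within $C\epsilon$ of each other, so $(t',\langle W\rangle)\in\Xi$. Monotonicity in $\lambda$ gives $\langle W\rangle\in\mathcal F$. Hence $\lambda'\le\langle W\rangle\le\lambda'+\rho$.

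Let $\mu$ attain the minimum in the last iteration defining $W$. By Lemma 4.2, at $z=(x,\mu(x))$,

$$W(x)\ge t'g(z)-h(z)/4-\rho+\alpha P_zW.$$

Iterate this inequality and use $W\le t'J^*$. Combining the result with (2.1), we find

$$2t(J_\mu-J^*-\epsilon)\le G_\mu h\le t(J_\mu-\underline J).$$

So $J_\mu-J^*\le2\epsilon+J^*-\underline J$, and the right-hand side has integral at most $C\epsilon$. Since $P\le2K$, the policy $(\mu_0,\mu,\mu,\dots)$ has cost at most $J^*+C\epsilon$ from every initial state.

For the resolving set, let $h_1=\min\{h/t,\ a+\epsilon\}/R$ and $\psi=J^*-J^{Rh_1}$. Then $0\le\psi\le J^*-\underline J$, and so

$$\psi(x)=\sup_u\big[Rh_1(z)-a(z)+\alpha P_z\psi\big]\le C\epsilon.$$

By concavity, $ch_1$ satisfies the hypothesis on $h$ in Lemma 3.1.

On a cube discarded in the sweep, $q-TJ\ge R'\ell$, so $\ell\le C(a+\epsilon)/R$. The last bound also holds on the final cubes of the sweep. Together with (4.3) and (6.2), this shows that every $(z,y)$ lies in a dyadic cube of side at most $Ch_1(z)$ whose center has been queried. Subdividing all such cubes a fixed number of times and taking centers gives a resolving set.

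Finally, we run the whole procedure with $c\epsilon$ in place of $\epsilon$. By Lemma 2.1(d), this changes $B$ by a constant factor. We have proved:

**Theorem 6.1:** There is a deterministic algorithm with the following property. For every problem, every $\alpha\in[1/2,1)$ and every $\epsilon\in(0,1]$, it computes $J^*$ within $\epsilon$, a policy of cost at most $J^*+\epsilon$, and a set that resolves the problem. Its total number of queries and operations is at most $CB$, where $C$ depends only on $n$, $m$ and $K$.

## 7. OPTIMALITY OF THE ALGORITHM

### 7.1. Optimality on Individual Problems

Theorems 3.1 and 6.1 give our main result.

**Theorem 7.1:** Let $M$ satisfy N.1, and let $\epsilon\le\epsilon_\sigma$. The total work of the algorithm on $M$ is at most $C_\sigma N_{\rm res}$. If N.2 also holds, the total work is at most $C_\sigma$ times the number of queries made on $M$ by any correct deterministic algorithm. The constants $C_\sigma$ and $\epsilon_\sigma$ do not depend on $\alpha$.

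The first assertion allows arbitrarily slow mixing, and $R$ may be of order $H$. Condition N.2 is more restrictive: applied at a minimizer of $J^*$, it gives $R\le2K/\sigma$. It holds in two broad cases.

1. Suppose that N.1 holds and $P\ge p_0>0$. Then $P_zJ^*-\min J^*\ge p_0\int(J^*-\min J^*)\ge c_\sigma p_0R$. So N.2 holds, with a smaller $\sigma$, for all $\alpha$ at once.
2. For fixed $\alpha$, N.2 holds for some $\sigma$ unless $J^*$ equals its minimum on a set of volume at least $1/(2K)$.

We illustrate the formula for $B$. The choice $J=J^*-\epsilon$ gives

$$B\le\int_Z\Big(\frac{R}{a(z)+\epsilon/H}\Big)^Ddz. \tag{7.1}$$

If $R$ is bounded and $a(x,u)\ge c\|u-\mu^*(x)\|_\infty^2$, the work is therefore $O((H/\epsilon)^{2n+m/2})$.

The bound (7.1) can be far too large. Let $P(\cdot|z)$ be a fixed density supported in $\{y_1\le1/3\}$, and let $g=x_1+(2/3-x_1)_+\|u\|_\infty$. The gap vanishes for $x_1\ge2/3$, so (7.1) has order $(H/\epsilon)^D$. But the choice $J=J^*-\frac\epsilon2(1+(x_1-1/3)_+)$ gives

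$$B=O\big((H/\epsilon)^{2n}+\epsilon^{-D}\big).$$

The saving arises because the states at which all controls are tied are visited at most once.

### 7.2. Condition N.2 Cannot Be Dropped

**Theorem 7.2:** Let $K\ge11$. There is a discount factor for which the following holds. For every correct deterministic algorithm and every sufficiently small power of two $\epsilon$, there is a problem satisfying N.1 with $\sigma=1/2$ on which the algorithm makes $\Omega(\epsilon^{-(2n+m)})$ queries, although $N_{\rm cer}=O(\epsilon^{-(n+m)}+\epsilon^{-2n})$.

**Proof:** Let $g(x,u)=g_0(x)=(x_1-1/2)_+$, $P_0(y)=8(1/2-y_1)_+$ and $\ell=\epsilon/2$. Consider pairs $(z',Y)$, where $z'\in Z\cap\ell\mathbb Z^{n+m}$ and $Y$ is a dyadic cube of side $\ell$ in $\{y_1\ge3/4\}$. Given a set of *active* pairs, let

$$F(z,y)=\max_{\text{active }(z',Y)}\min\big\{(\ell-\|z-z'\|_\infty)_+,\ \operatorname{dist}(y,\mathbb R^n\setminus Y)\big\},$$

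with $F=0$ if there are none. Let $e_1$ be the first unit vector, and put

$$P(y|z)=P_0(y)+F(z,y)-F(z,y+\tfrac34e_1).$$

This is a 10-Lipschitz density. The answer to a query depends on at most $2^{n+m}$ pairs, and on at most one for each $z'$. We say that the query *touches* these pairs.

An adversary starts with no active pairs. As soon as half the pairs at some $z'$ have been touched, it activates the other half. Stop after $c_0\ell^{-D}$ queries, or earlier if the algorithm halts. Let $M_1$ be the resulting problem. Let $M_2$ be obtained by also activating every untouched pair. Both problems agree with all the answers given.

In $M_2$, at least half the pairs at every $z'$ are active. So $P_zg_0\ge c\ell$ for all $z$, and the optimal cost is at least $g_0+c\ell(H-1)$. Fix $H$ so that this exceeds $g_0+3\epsilon$.

In $M_1$, the set of $z$ with $P(\cdot|z)\ne P_0$ has volume at most $Cc_0$. The same bound holds for its section at some control $u_0$. The constant policy $u_0$ then costs at most $g_0+\ell(1+CHc_0)$, which is at most $g_0+\epsilon$ for small $c_0$. The two optimal costs differ by more than $2\epsilon$, so the algorithm cannot have halted.

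To certify $M_1$, sample $g$ on a uniform grid of spacing $c\epsilon$ in $Z$. Also sample the data at $u=u_0$ on such a grid in $(x,y)$. Any problem agreeing with these samples has optimal cost at least $g_0-\epsilon$, because costs are nonnegative. By (2.2), its cost under $u_0$ is at most $g_0+2\epsilon$. **Q.E.D.**

### 7.3. A Comparison With Earlier Work

1. The bounds of [6], [7] concern the worst case over a class. So do the randomized bounds of [3], [16]. Bounded-error Monte Carlo methods can be faster than deterministic ones and are not covered by our lower bounds.

2. Grüne [10], [11] proved reliable and efficient a posteriori error estimates for adaptive dynamic programming. Munos and Moore [14] weighted refinement by the influence of one state on others. These works do not compare the resulting cost with that of the best grid. Comparisons of that kind are known for adaptive finite elements for elliptic equations [4], [8].

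3. The closest precedent for (1.2) is the integral $\int(\text{gap}+\epsilon)^{-\text{dimension}}$ for certified Lipschitz optimization, due to Hansen, Jaumard and Lu [12] and to Bachoc, Cesari and Gerchinovitz [2]; see also [19]. The strict Lipschitz inequality in N.1 is borrowed from [2]. Static optimization has no analogue of the minimization over $J$.

4. Sinclair, Banerjee and Yu [17] bound the regret of adaptive discretization in finite-horizon learning by a zooming dimension. Like (7.1), this quantity depends only on the gaps. Gaps and reachability both enter the sample bounds of [18] for finite MDPs. These results allow additional logarithmic or horizon factors, and they do not bound arithmetic by the least number of queries.

Several of our tools are classical. The splitting in Subsection 4.1 is related to degenerate-kernel methods [1] and to regeneration [15]. Estimate (4.5) is the usual superconvergence argument for projections [1]. The main loop is a method of centers. The accounting in Lemma 5.2 is in the spirit of online covering [5].

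## 8. CONCLUSIONS

The barrier integral (1.2) measures both the information needed to resolve a control problem and the work needed to solve it. Neither the search for the grid nor the solution of the discretized problem costs more than a constant multiple of reading the necessary data, even as $\alpha\uparrow1$.

Our constants are very large, and we make no claim that the algorithm is practical as stated. We have also taken $S$ and $U$ to be cubes, whereas [7] allows general state sets and state-dependent control constraints. Extending the results to those settings, and to systems without transition densities, will require further arguments.
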